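\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{parskip}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\CC}[1]{\mathcal{#1}}
\newcommand{\tot}[1]{[\![#1]\!]}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{mr}{Theorem}
\newtheorem*{mr*}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}

\title{Fast classical recommendations do not need low rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang's classical analogue of Kerenidis and Prakash's quantum recommendation system needs the preference matrix to be close to low rank.
The quantum algorithm does not.
If its data structure stores columns as well as rows, its cost on nearly regular matrices is governed by $\kappa$, the ratio of the largest singular value to the truncation threshold, and the rank can be $n^{\Omega(1)}$.
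General classical simulations in this regime take time exponential in $\kappa$.

We ask which binary preference matrices admit fast classical recommendations, and find that the relevant parameter is the factorization norm $\gamma_2$.
We give an algorithm that competes with every matrix of $\gamma_2$ norm at most $\Gamma$, of any rank, in time $\poly(\Gamma)\log(mn)$, provided users and products have $\poly(\Gamma)$ likes on average.
In particular, it achieves the quantum algorithm's recommendation guarantee in time $\poly(\kappa)\log(mn)$.
On such inputs, no better block-encoding of the data can restore an exponential speedup.
We also prove a converse for regular matrices of large degree: if any algorithm gives good recommendations with a constant number of queries, then the matrix is close to one of bounded $\gamma_2$ norm.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Quantum Machine Learning}

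Kerenidis and Prakash's quantum recommendation system \cite{KP17} takes a rescaled subsample $\hat A$ of a preference matrix, discards its singular values below a threshold $\sigma$, and samples from one row of the result.
Its cost scales with $\|\hat A\|_F/\sigma$, which is about $\sqrt k$ for matrices close to rank $k$.
Tang \cite{Tan19} showed that the same data structure lets a classical algorithm do this in time polynomial in $\|\hat A\|_F/\sigma$.
She also suggested that improving the data structure was unlikely to bring the exponential speedup back \cite[Section~1.4]{Tan19}.
We examine the most obvious improvement, for which existing techniques do not support that prediction.

{\bf The quantum algorithm does not need low rank.}
The Frobenius norm enters the quantum runtime only as the normalization $\mu$ with which the data structure block-encodes $\hat A$.
Up to logarithms, the projection uses the encoding about $\mu/\sigma$ times \cite{GSLW19}.
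Kerenidis and Prakash later gave a data structure, still with fast updates, for which $\mu$ is at most the largest $\ell^1$ norm of a row or column \cite{KP20}.
For a nonnegative matrix with roughly equal row and column sums, this is $O(\|\hat A\|_2)$.
No block-encoding can do better, since a block of a unitary has norm at most one.

So the natural parameter for the quantum algorithm is the ratio $\kappa$ of the spectral norm to $\sigma$.
It can be far smaller than the Frobenius ratio.
Suppose there are $n$ users and $n$ products, divided into communities with $d$ of each, and every user likes the products in their own community.
Then $\kappa=O(1)$, while the rank is $n/d$.

{\bf What is known classically.}
The successors of Tang's algorithm \cite{CGL22,BT24} reduce the dependence on the Frobenius norm to the fourth power.
Chakrabarti, Herman, Kim, and Ozgul \cite{CHKO26} show that this power is optimal for sampling from a row of a truncated SVD of a general matrix.
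None of these algorithms is polylogarithmic when the rank is $n^{\Omega(1)}$.
The other available approach expands a polynomial of degree about $\kappa$ into a sum over paths, at a cost exponential in the degree \cite{GL22}.
For functions of general sparse matrices, exponential dependence on the degree is unavoidable \cite{MS24}.
Thus $\kappa=\operatorname{polylog}(n)$ with rank $n^{\Omega(1)}$ looks like a place where the quantum recommendation system could still be exponentially faster.

{\bf Recommending without simulating.}
We show that it is not, as long as there is enough data.
Our algorithm makes no attempt to compute the truncated SVD.
It uses the truncation only as evidence that a good predictor of small norm exists, and then builds a different predictor out of local fits.

\subsection{Recommendation Systems}

We work in the model of \cite{KP17,Tan19}.
An unknown matrix $T\in\{0,1\}^{m\times n}$ records which users like which products, and each like is observed independently with probability $p$.
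Given a user, we want a nearly uniform sample from everything that user likes, observed or not.
Some assumption on $T$ is needed, and the usual one is closeness to low rank.
We ask what the right assumption is:
\begin{center}
\emph{Which preference matrices admit recommendations\\ with a number of queries independent of their size?}
\end{center}
The answer is closeness to a matrix $L_{ij}=\langle u_i,v_j\rangle$ whose embedding vectors have bounded \emph{length}.
Their \emph{dimension} does not matter.
The smallest possible value of $\max_{i,j}\|u_i\|\|v_j\|$ is the norm $\gamma_2(L)$, also called the max-norm.
For instance, if each user and product belongs to at most $\Gamma$ communities, then the matrix counting shared communities has $\gamma_2\le\Gamma$, however many communities there are and however they overlap.

Several of our ingredients have precedents.
Srebro and Shraibman \cite{SS05} established the max-norm as a complexity measure for matrix completion, in a setting where one fits the whole matrix at once.
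Unbiased losses for data in which only likes are observed appear in \cite{HND15}.
Lee, Kim, Lebanon, and Singer \cite{LKLS13} predict by combining weighted low-rank fits around anchor entries, which is the closest algorithmic idea we know; they do not consider sublinear time.
Passing to the neighborhood of a random vertex to find a dense piece of a graph is the idea behind dependent random choice \cite{FS11}, and the link between small $\gamma_2$ norm and four-cycles is studied by Balla, Hambardzumyan, and Tomon \cite{BHT25}.
To our knowledge, neither a local algorithm with our guarantee nor its converse was known.

\subsection{Algorithm Sketch}

We measure error by total variation distance from the ideal recommendation distribution, averaged over users and over the subsample.
Formal statements are in Sections~\ref{sec:proof1}, \ref{sec:proof2}, and~\ref{sec:proof3}.

\begin{mr*}[\ref{thm:main}, informal]
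Suppose $\|T-L\|_F\le\rho\|T\|_F$ for some $L$ with $\gamma_2(L)\le\Gamma$, and $T$ has at least $(m+n)\poly(\Gamma/p\eps)$ ones.
A classical algorithm gives recommendations with error at most $4\rho^2+\eps$ in time $\poly(\Gamma/p\eps)\log(mn)$.
\end{mr*}

The algorithm needs only adjacency lists, with no further preprocessing.
Its error is relative to the number of likes, so the theorem is meaningful for very sparse matrices.

\begin{mr*}[\ref{thm:quantum}, informal]
If the matrix from which the quantum algorithm samples is within $\rho\|T\|_F$ of $T$, then the same conclusion holds with $\kappa$ in place of $\Gamma$.
\end{mr*}

For comparison, the analyses in \cite{KP17,Tan19} turn this hypothesis into total variation error $O(\rho)$ and probability $O(\rho^2)$ of a bad recommendation.

\begin{mr*}[\ref{thm:converse}, informal]
Let $T$ be regular of large degree, with randomly labeled users and products, and fix $p<1$.
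If some algorithm achieves error $\delta$ with $O(1)$ queries, then $\|T-L\|_F^2\lesssim(\delta+\eps)\|T\|_F^2$ for some $L$ with $\gamma_2(L)=O(1)$.
\end{mr*}

A uniformly random small submatrix of a sparse matrix is empty, so the algorithm has to choose where to look.
An observed like $(x,y)$, which we call an \emph{anchor}, determines a rectangle: the users known to like $y$, times the products $x$ is known to like.
Starting from user $i$, we take two random steps to reach an anchor whose rectangle contains $i$.
We sample a small grid from this rectangle, fit a matrix of bounded $\gamma_2$ norm to the grid, and use the fit to accept or reject one of the grid's products.

There are two difficulties.
First, the rectangles overlap unevenly.
If the errors of $L$ sit on heavily covered entries, then unweighted fits can magnify $\rho$ by a power of $\Gamma$.
We therefore weight each entry by the reciprocal of how heavily it is covered.
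With the right normalization this quantity can be estimated locally for arbitrary degrees, and the same weight serves as the acceptance probability in rejection sampling.

Second, some likes are barely covered, and we cannot afford to find them.
We show that these likes form a graph with few four-cycles, which is nearly orthogonal to $L$.
So the likes that we miss are ones that $L$ also fails to predict.

For the converse, we expand the output probabilities of an arbitrary local algorithm into normalized subgraph counts and show that each count has $\gamma_2$ norm at most one.

\subsection{Further Questions}

Our polynomials are large, and we have not optimized them.
For constant $p$ and $\eps$, the proof uses $O(\Gamma^{44})$ queries and needs average degree $\Omega(\Gamma^{26})$.
The second exponent is the more important one.
Spectral truncation can separate signal from subsampling noise at degree about $\kappa^2$, so our results leave room for a superpolynomial quantum speedup when the degree lies between these two polynomials.

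The converse is qualitative, concerns classical algorithms, and assumes regularity.
We would like to know whether it extends to quantum algorithms making a constant number of queries.

\section{Definitions}

We write $\|\cdot\|_F$, $\|\cdot\|_2$, and $\|\cdot\|_*$ for the Frobenius, spectral, and trace norms, and $\|\cdot\|_1$ for the sum of the absolute values of the entries.
Row $i$ of $M$ is $M_i$.
For a binary matrix $M$, the number of ones is $|M|=\|M\|_F^2$.
Arithmetic operations have unit cost.

\subsection{Factorization Norm}

Define
\[ \gamma_2(L):=\min\Big\{\max_{i,j}\|u_i\|\|v_j\| \;:\; L_{ij}=\langle u_i,v_j\rangle\text{ for all }i,j\Big\}. \]
We use the following standard facts (see \cite{SS05,LSS08}).
The function $\gamma_2$ is a norm, and it bounds every entry.
It does not increase when rows or columns are deleted or repeated, and it is submultiplicative under entrywise products.
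For a block-diagonal matrix it is the maximum over the blocks.
The constraint $\gamma_2(L)\le\Gamma$ says that $L$ is the off-diagonal block of a positive semidefinite matrix with diagonal entries at most $\Gamma$, so convex quadratics can be minimized over it in polynomial time.
Finally, for diagonal $R$ and $C$, the inequality $\|UV\|_*\le\|U\|_F\|V\|_F$ gives
\begin{equation}\label{eq:trace}
\|RLC\|_*\le\gamma_2(L)\|R\|_F\|C\|_F.
\end{equation}

Our benchmark, for nonzero $T$, is
\[ \opt_\Gamma(T):=\min_{\gamma_2(L)\le\Gamma}\frac{\|T-L\|_F^2}{|T|}. \]
The minimizer is the Euclidean projection of $T$ onto a convex set containing zero, so it satisfies $\|L\|_F^2\le|T|$.

\subsection{Sampling}

Let $d_i$ and $d'_j$ be the row and column sums of $T$.
The observed matrix $A\in\{0,1\}^{m\times n}$ keeps each one of $T$ independently with a known probability $p$.
We set $\hat A:=A/p$, so that $\E\hat A=T$.
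The ideal distribution $\CC D_{T_i}$ is uniform on the products that user $i$ likes.

Let $\CC O_i$ be an algorithm's output distribution for user $i$, \emph{conditioned on $A$}.
We allow a failure symbol as an output.
The \emph{error} of the algorithm is
\[ \E_A\sum_{i:\,d_i>0}\frac{d_i}{|T|}\,\|\CC O_i-\CC D_{T_i}\|_{TV}. \]
The conditioning matters: repeating a known like has error at least $1-p$.

We view $A$ as a bipartite graph.
The neighborhoods of user $i$ and product $j$ in $A$ are $N(i)$ and $N(j)$, their sizes are $r_i$ and $c_j$, and
\[ \alpha_{ij}:=r_ic_j. \]
The letters $i,x$ always denote users, and $j,y$ denote products.

\section{Data Structure}

A \emph{query} is one of the following operations:
\begin{itemize}
\item reading an entry of $A$;
\item finding the degree in $A$ of a user or product;
\item sampling a uniform neighbor in $A$ of a user or product.
\end{itemize}
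Storing both $A$ and $A^T$ in the data structure of \cite[Proposition~3.2]{Tan19} supports these queries, and updates to $A$, in $O(\log mn)$ time.

The transposed copy is the only thing we add to Tang's input model, and it cannot be dropped.

\begin{proposition}\label{prop:rows}
Let $T$ consist of $k$ disjoint all-ones $d\times d$ blocks, with rows and columns permuted at random, so that $\gamma_2(T)=1$.
Suppose an algorithm can only read entries, find $r_i$ and $|A|$, sample from $N(i)$ for users $i$, and sample a user with probability $r_i/|A|$.
With $q\ge1$ such operations, its error is at least $1-p-O(q/k)$.
\end{proposition}

The short proof is in the appendix.

\section{Main Algorithm}

Fix $\Gamma\ge1$ and $p,\eps\in(0,1]$, and set
\[ \theta:=\frac{p^2\eps^8}{2\Gamma^4},\qquad s:=\Big\lceil\frac{\Gamma^2}{\theta^2\eps^2}\Big\rceil. \]
Throughout this section, $L$ is the minimizer defining $\opt_\Gamma(T)$, and we assume that
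\begin{equation}\label{eq:data}
|T|\ge\frac{\Gamma^2s^2}{p\theta\eps}\,(m+n).\tag{$\clubsuit$}
\end{equation}
We first define the weights.
Next we show that poorly covered entries can be ignored.
Then we present the local fit and analyze it.

\subsection{Weighting the Rectangles}

An anchor is a pair $(x,y)$ with $A_{xy}=1$.
Its rectangle $N(y)\times N(x)$ has $\alpha_{xy}$ entries.
We measure how heavily a pair $(i,j)$ is covered by
\[ g(i,j):=\sum_{x\in N(j)}\sum_{y\in N(i)}\frac{A_{xy}}{\max(\alpha_{xy},\alpha_{ij})}, \]
where an empty sum is zero.
When $\alpha_{ij}>0$, this is the mean of $A_{xy}\min(1,\alpha_{ij}/\alpha_{xy})$ over independent uniform $x\in N(j)$ and $y\in N(i)$.
Hence $0\le g\le1$, and the average $\hat g$ of $s^2$ such samples satisfies $\E|\hat g-g|\le1/s$.

For $(i,j)$ in the rectangle of $(x,y)$, define
\[ w_{xy}(i,j):=\frac{\min(1,\alpha_{xy}/\alpha_{ij})}{\max(g(i,j),\theta)}, \]
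and define $\hat w$ in the same way from $\hat g$.
Both lie in $[0,1/\theta]$, and
\begin{equation}\label{eq:west}
\E|\hat w-w|\le\frac1{\theta^2s}\le\frac{\eps^2}{\Gamma^2}.
\end{equation}
For every pair $(i,j)$, let $\lambda_{ij}:=\min(1,g(i,j)/\theta)$.

A three-step random walk from $i$ follows a given path $i,y,x,j$ with probability $1/(r_i\alpha_{xy})$.
Summing over the paths to $j$ gives the identity that motivates these definitions:
\begin{equation}\label{eq:unity}
r_i\,\E\big[\mathbf 1\{\text{the walk ends at }j\}\,w_{xy}(i,j)\big]=\frac{g(i,j)}{\max(g(i,j),\theta)}=\lambda_{ij}.\tag{$\diamondsuit$}
\end{equation}
So after weighting, every pair with $g\ge\theta$ is counted exactly once, and no pair is counted more than once.

The weights are computed from the same random matrix that we are fitting.
The next lemma will let us remove this dependence.

\begin{lemma}\label{lem:erase}
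Let $A^\circ$ be $A$ with the entries in $I\times J$ set to zero, where $|I|,|J|\le h$, and let $g^\circ$ be computed from $A^\circ$.
If $\alpha_{ij}>0$ and $\tau:=h/r_i+h/c_j$, then $|g(i,j)-g^\circ(i,j)|\le4\tau$.
\end{lemma}
\begin{proof}
We may assume $\tau<1/2$.
Each degree falls by at most $h$, so $(1-\tau)\alpha_{ij}\le\alpha^\circ_{ij}\le\alpha_{ij}$.

At most $hr_i+hc_j=\tau\alpha_{ij}$ terms of the sum have $x\in I$ or $y\in J$.
They contribute between $0$ and $2\tau$ to each of $g$ and $g^\circ$.
In every other term, $A_{iy}$, $A_{xy}$, $A_{xj}$, and $\alpha_{xy}$ are unchanged.
Such a term changes by at most $1/\alpha^\circ_{ij}-1/\alpha_{ij}\le2\tau/\alpha_{ij}$, and there are at most $\alpha_{ij}$ of them.
\end{proof}

\subsection{Poorly Covered Entries}

\begin{proposition}\label{prop:cover}
$\displaystyle\E_A\sum_{i,j}(1-\lambda_{ij})T_{ij}L_{ij}\le5\eps|T|$.
\end{proposition}
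\begin{proof}
We first prove a deterministic bound for the observed likes, and then transfer it to $T$.
Fix $A$ and let $B_{ij}:=(1-\lambda_{ij})A_{ij}$.
The entries of $B$ lie in $[0,1]$, and $B_{ij}>0$ implies $A_{ij}=1$ and $g(i,j)<\theta$.
Restrict for now to the nonzero rows and columns of $A$, and let
\[ R:=\operatorname{diag}(r_i),\qquad C:=\operatorname{diag}(c_j),\qquad M:=R^{-1/4}BC^{-1/4}. \]
Write the SVD of $M$ as $\sum_k\mu_kf_kh_k^T$, with all $\mu_k>0$.

{\bf Counting four-cycles.}
Let $\sum'$ range over $(i,j,x,y)$ with $B_{ij}>0$ and $A_{iy}=A_{xy}=A_{xj}=1$.
Expanding the trace and applying Cauchy--Schwarz,
\[ \sum_k\mu_k^4=\operatorname{tr}\big((MM^T)^2\big)
\le\sum\nolimits'\frac1{\sqrt{\alpha_{ij}\alpha_{xy}}}
\le\Big(\sum\nolimits'\frac1{\max(\alpha_{ij},\alpha_{xy})}\Big)^{1/2}
\Big(\sum\nolimits'\frac1{\min(\alpha_{ij},\alpha_{xy})}\Big)^{1/2}. \]
The first sum on the right is $\sum_{B_{ij}>0}g(i,j)\le\theta|A|$.
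The second is at most $\sum'(1/\alpha_{ij}+1/\alpha_{xy})$.
This is at most $2|A|$, because an observed like $(i,j)$ is paired with at most $\alpha_{ij}$ choices of $(x,y)$, and vice versa.
Therefore $\sum_k\mu_k^4\le\sqrt{2\theta}\,|A|$.

{\bf Interpolating.}
Consider the entire function
\[ F(\zeta):=\sum_k\mu_k^{2-2\zeta}\,f_k^TR^{\zeta/2}LC^{\zeta/2}h_k. \]
It is bounded on the strip $0\le\operatorname{Re}\zeta\le1$, and $F(1/2)=\langle B,L\rangle$.
Imaginary powers of $R$ and $C$ are unitary.
So on the line $\operatorname{Re}\zeta=0$,
\[ |F(\zeta)|\le\Big(\sum_k\mu_k^4\Big)^{1/2}\|L\|_F\le(2\theta)^{1/4}|A|^{1/2}|T|^{1/2}. \]
On the line $\operatorname{Re}\zeta=1$, inequality (\ref{eq:trace}) gives $|F(\zeta)|\le\|R^{1/2}LC^{1/2}\|_*\le\Gamma|A|$.
By Hadamard's three-lines theorem, $|F(1/2)|$ is at most the geometric mean of these bounds:
\[ \langle B,L\rangle\le(2\theta)^{1/8}\Gamma^{1/2}|A|^{3/4}|T|^{1/4}=\eps\,|A|^{3/4}(p|T|)^{1/4}. \]
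Since $\E|A|=p|T|$, Jensen's inequality gives $\E\langle B,L\rangle/p\le\eps|T|$.

{\bf Passing to $T$.}
It remains to bound $\E\sum_{i,j}(1-\lambda_{ij})(T_{ij}-\hat A_{ij})L_{ij}$.
Let $\lambda^\circ_{ij}$ be the value of $\lambda_{ij}$ after setting the single entry $A_{ij}$ to zero.
It is independent of $A_{ij}$, so the expectation vanishes if $\lambda_{ij}$ is replaced by $\lambda_{ij}^\circ$.
The two values agree when $A_{ij}=0$.
By Lemma~\ref{lem:erase} with $h=1$, the replacement changes the sum by at most
\[ \frac\Gamma p\sum_{A_{ij}=1}\frac4\theta\Big(\frac1{r_i}+\frac1{c_j}\Big)\le\frac{4\Gamma(m+n)}{p\theta}\le4\eps|T|, \]
where the last step uses (\ref{eq:data}).
\end{proof}

\subsection{Fitting a Local Model}

Algorithm~\ref{alg:trial} makes one attempt at a recommendation.

\begin{algorithm}[ht]
\caption{\textsc{Trial}}\label{alg:trial}
\KwIn{Query access to $A$, a user $i$ with $r_i>0$, parameters $\Gamma,p,\eps$}
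\KwOut{A product, or failure}
Sample $y$ from $N(i)$, and then $x$ from $N(y)$\;
Sample $i_1,\dots,i_s$ from $N(y)$ and $j_1,\dots,j_s$ from $N(x)$, independently\;
Choose $a^*,b^*\in\{1,\dots,s\}$ uniformly, and overwrite $i_{a^*}$ with $i$\;
For all $a,b$, compute an estimate $\hat w_{ab}$ of $w_{ab}:=w_{xy}(i_a,j_b)$ from $s^2$ fresh samples\;
Find $X\in\mathbb R^{s\times s}$ with $\gamma_2(X)\le\Gamma$ that minimizes, to within $\eps$, the loss
$\hat\ell(X):=\avg_{a,b}\hat w_{ab}\big(X_{ab}^2-2X_{ab}\hat A_{i_aj_b}\big)$\;
Set $j:=j_{b^*}$ and $z:=X_{a^*b^*}$\;
If $z\ge1/2$, output $j$ with probability $\theta\hat w_{a^*b^*}$; in all other cases, fail\;
\end{algorithm}

The solver that finds $X$ is given only the coefficients of $\hat\ell$, and is not told $a^*$ or $b^*$.
We abbreviate $w_{a^*b^*}$ and $\hat w_{a^*b^*}$ to $w$ and $\hat w$.

We analyze all users together.
For a random variable $\Phi$ of the trial, define
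\[ \tot{\Phi}:=\E_A\sum_{i:\,r_i>0}r_i\,\E[\Phi\mid A,\text{ input }i]. \]
This is integration against a measure of total mass $\tot{1}=p|T|$.
Given $A$, a path $i,y,x$ has mass $r_i\cdot\frac1{r_i}\cdot\frac1{c_y}=\frac1{c_y}$.
So the measure has a second, symmetric description:
\begin{quote}
Given $A$, each anchor $(x,y)$ has mass one.
Given the anchor, all of the $i_a\in N(y)$ and $j_b\in N(x)$ are independent and uniform.
The position $(a^*,b^*)$ is uniform and independent of the grid, the estimates, and $X$.
\end{quote}
In other words, the entry that we care about is a random entry of the grid that we fit.

\begin{proposition}\label{prop:fit}
$\displaystyle\tot{w\,(T_{ij}-z)^2}\le\E_A\sum_{i,j}\lambda_{ij}(T_{ij}-L_{ij})^2+O(\eps)|T|$.
\end{proposition}
\begin{proof}
By (\ref{eq:unity}), the first term on the right equals $\tot{w\,(T_{ij}-L_{ij})^2}$.
Define the true loss and its largest deviation from the empirical loss:
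\[ \ell(Y):=\avg_{a,b}w_{ab}\big(Y_{ab}^2-2Y_{ab}T_{i_aj_b}\big),\qquad
\Delta:=\max_{\gamma_2(Y)\le\Gamma}|\ell(Y)-\hat\ell(Y)|. \]
The matrix $L'_{ab}:=L_{i_aj_b}$ has $\gamma_2(L')\le\Gamma$, so $\hat\ell(X)\le\hat\ell(L')+\eps$.
Averaging over $(a^*,b^*)$ in the symmetric description,
\[ \tot{w\,(T_{ij}-z)^2}-\tot{w\,(T_{ij}-L_{ij})^2}=\tot{\ell(X)-\ell(L')}\le\eps|T|+2\tot{\Delta}. \]
It suffices to show that $\tot{\Delta}=O(\eps)|T|$.

{\bf Collisions.}
Let $G$ be the event that $x,i_1,\dots,i_s$ are distinct and $y,j_1,\dots,j_s$ are distinct.
By a union bound, its complement has mass at most
\[ \E_A\sum_{A_{xy}=1}s^2\Big(\frac1{c_y}+\frac1{r_x}\Big)\le s^2(m+n). \]
We always have $\Delta\le6\Gamma^2/(p\theta)$.
By (\ref{eq:data}), the complement of $G$ contributes at most $6\eps|T|$ to $\tot{\Delta}$.

On $G$, let $w^\circ_{ab}$ be the weight $w_{xy}(i_a,j_b)$ computed after setting all $s^2$ grid entries of $A$ to zero.
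This is well defined, because the grid avoids row $x$ and column $y$.
Let $Z_{ab}:=w^\circ_{ab}(\hat A_{i_aj_b}-T_{i_aj_b})$.
Every feasible $Y$ has $|Y_{ab}|\le\Gamma$, and $\|Y\|_*\le\Gamma s$ by (\ref{eq:trace}).
Hence, on $G$,
\begin{equation}\label{eq:three}
\Delta\le\frac{3\Gamma^2}p\avg_{a,b}|\hat w_{ab}-w_{ab}|
+\frac{2\Gamma}p\avg_{a,b}|w_{ab}-w^\circ_{ab}|
+\frac{2\Gamma}s\|Z\|_2.\tag{$\heartsuit$}
\end{equation}
By (\ref{eq:west}), the first term contributes at most $3\eps^2|T|$.

{\bf Erasing the grid.}
Let $\tau_{ab}:=s/r_{i_a}+s/c_{j_b}$.
Erasure leaves $\alpha_{xy}$ unchanged and multiplies $\alpha_{i_aj_b}$ by a factor in $[1-\tau_{ab},1]$.
So the numerator of $w_{ab}$ changes by at most $\tau_{ab}$.
Together with Lemma~\ref{lem:erase}, this gives $|w_{ab}-w^\circ_{ab}|\le5\tau_{ab}/\theta^2$.

In the symmetric description, given $A$, the index $i_a$ equals a particular user with mass equal to that user's degree, and likewise for $j_b$.
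Thus $\tot{\tau_{ab}}\le s(m+n)$.
The second term of (\ref{eq:three}) therefore contributes at most
\[ \frac{10\Gamma s(m+n)}{p\theta^2}\le10\eps|T|, \]
using $s\ge1/\theta$ and (\ref{eq:data}).

{\bf Subsampling noise.}
The mass of a matrix $A$ together with an anchor and a grid is
\[ \Pr[A]\cdot A_{xy}\prod_a\frac{A_{i_ay}}{c_y}\prod_b\frac{A_{xj_b}}{r_x}. \]
The factor after $\Pr[A]$ depends only on row $x$ and column $y$ of $A$.
Condition on an anchor and grid satisfying $G$, and on all entries of $A$ outside the grid.
The grid entries then still have their original independent distributions, while $w^\circ$ is fixed.
So the entries of $Z$ are independent, have mean zero, and are bounded by $1/(p\theta)$.

An $s\times s$ matrix with independent mean-zero entries in $[-1,1]$ has expected spectral norm $O(\sqrt s)$ \cite[Section~4.4]{Ver18}.
The third term of (\ref{eq:three}) therefore contributes
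\[ O\Big(\frac\Gamma s\cdot\frac{\sqrt s}{p\theta}\Big)\cdot p|T|=O(\eps)|T|.\qedhere \]
\end{proof}

\subsection{Proof of Theorem 1}\label{sec:proof1}

\begin{mr}\label{thm:main}
There is a classical algorithm that, given $\Gamma\ge1$, $p,\eps\in(0,1]$, a user, and query access to $A$, uses $\poly(\Gamma/p\eps)$ queries and arithmetic operations in the worst case.
For every $T\in\{0,1\}^{m\times n}$ with $|T|\ge(m+n)\poly(\Gamma/p\eps)$, its error is at most
\[ 4\opt_\Gamma(T)+\eps. \]
Both polynomials are universal.
\end{mr}
\begin{proof}
Run \textsc{Trial} up to $\lceil1/(\theta\eps^2)\rceil$ times and return the first product that it outputs.
Fail if there is none, or if $r_i=0$.
We show that under (\ref{eq:data}) the error is at most $4\opt_\Gamma(T)+O(\eps)$; rescaling $\eps$ gives the theorem.

{\bf Correctness:}
Since $T$ is binary, $T_{ij}\le(T_{ij}-L_{ij})^2+2T_{ij}L_{ij}$.
Propositions~\ref{prop:cover} and~\ref{prop:fit} then give
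\begin{equation}\label{eq:master}
\tot{w\,(T_{ij}-z)^2}+\E_A\sum_{i,j}(1-\lambda_{ij})T_{ij}\le\|T-L\|_F^2+O(\eps)|T|.\tag{$\spadesuit$}
\end{equation}
For fixed $A$, define
\[ Q_{ij}:=\frac{r_i}\theta\Pr[\textsc{Trial}(i)\text{ outputs }j]
=r_i\,\E\big[\mathbf 1\{j_{b^*}=j\}\,\hat w\,\mathbf 1\{z\ge1/2\}\big], \]
with $Q_i=0$ when $r_i=0$.
Define $Q'$ in the same way with $w$ in place of $\hat w$.
By (\ref{eq:west}), $\E\|Q-Q'\|_1\le\eps^2|T|$.
Considering $T_{ij}=0$ and $T_{ij}=1$ separately and using (\ref{eq:unity}),
\[ |Q'_{ij}-T_{ij}|=r_i\,\E\Big[\mathbf 1\{j_{b^*}=j\}\,w\,\big|\mathbf 1\{z\ge1/2\}-T_{ij}\big|\Big]+(1-\lambda_{ij})T_{ij}. \]
The rounding error inside the expectation is at most $4(T_{ij}-z)^2$.
So (\ref{eq:master}) implies
\[ \E\|Q-T\|_1\le\big(4\opt_\Gamma(T)+O(\eps)\big)|T|. \]

For a user with $d_i>0$, let $\delta_i:=\|Q_i-T_i\|_1/d_i$.
We claim that $\|\CC O_i-\CC D_{T_i}\|_{TV}\le\delta_i+\eps$.
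This is trivial if $\delta_i>1-\eps$.
Otherwise $\|Q_i\|_1\ge\eps d_i\ge\eps r_i$, so each trial succeeds with probability at least $\theta\eps$.
All trials fail with probability at most $e^{-1/\eps}\le\eps$.
Conditioned on success, the output has distribution $Q_i/\|Q_i\|_1$, and
\[ \frac12\Big\|\frac{Q_i}{\|Q_i\|_1}-\frac{T_i}{d_i}\Big\|_1
\le\frac{\big|\|Q_i\|_1-d_i\big|+\|Q_i-T_i\|_1}{2d_i}\le\delta_i. \]
This proves the claim.
Averaging it with weights $d_i/|T|$ bounds the error by $\E\|Q-T\|_1/|T|+\eps$.

{\bf Runtime:}
A trial makes $O(s^4)$ queries and solves one semidefinite program of size $\poly(s)$.
The total number of queries is $O(s^4/\theta\eps^2)$.
\end{proof}

We note two consequences of the error bound.
\begin{itemize}
\item If the error is $\delta$, then for a user drawn with probability $d_i/|T|$, the output is a like \emph{not present in $A$} with probability at least $1-p-\delta$.
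\item The $(\gamma,\zeta)$-typical users of \cite{KP17,Tan19} have $d_i/|T|\ge1/((1+\gamma)m)$, and there are at least $(1-\zeta)m$ of them.
So a uniformly random typical user has expected total variation error at most $\delta(1+\gamma)/(1-\zeta)$.
Markov's inequality turns this into a guarantee for most subsamples and most typical users.
\end{itemize}

\section{Application to Recommendations}

We now compare the hypothesis of Theorem~\ref{thm:main} with two others: that the quantum algorithm's reconstruction is accurate, and that some constant-query algorithm succeeds.

\subsection{Proof of Theorem 2}\label{sec:proof2}

Let $\Pi_\sigma$ project onto the right singular vectors of $\hat A$ with singular value at least $\sigma$.
As in \cite{Tan19}, $\hat A_{\sigma,\eta}$ denotes any matrix $\hat AP$ with $\Pi_{\sigma(1+\eta)}\preceq P\preceq\Pi_{\sigma(1-\eta)}$.
The quantum algorithm samples from a row of such a matrix.
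When degrees are uneven, the natural factorization of this matrix can have long vectors, so we trim it.

\begin{lemma}\label{lem:trim}
Let $\sigma\ge\|T\|_2/\kappa$ and $\eta\le1/2$.
For every outcome of $A$, every $D=\hat A_{\sigma,\eta}$, and $\Gamma=14\kappa/(p^2\eps)$,
\[ \opt_\Gamma(T)\le\frac{\|T-D\|_F^2}{|T|}+\eps. \]
\end{lemma}
\begin{proof}
We have $D_{ij}=\langle\hat A_i,Pe_j\rangle$.
Since $0\preceq P\preceq\Pi_{\sigma/2}$,
\[ \|\hat A_i\|\le\frac{\sqrt{d_i}}p,\qquad
\|Pe_j\|\le\|\Pi_{\sigma/2}e_j\|\le\frac2\sigma\|\hat Ae_j\|\le\frac{2\sqrt{d'_j}}{\sigma p}. \]
Let block $(a,b)$ consist of the pairs with $2^a\le d_i<2^{a+1}$ and $2^b\le d_j'<2^{b+1}$.
On this block, $D$ has $\gamma_2$ norm at most $4\cdot2^{(a+b)/2}/(\sigma p^2)$.
Blocks with the same value of $a+b$ share no rows or columns, so their union obeys the same bound.

Let $L$ agree with $D$ on the blocks with $2^{(a+b)/2}\le\|T\|_2/\eps$, and be zero elsewhere.
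Summing a geometric series over $a+b$,
\[ \gamma_2(L)\le\frac4{1-2^{-1/2}}\cdot\frac{\|T\|_2}{\eps\sigma p^2}\le\Gamma. \]
Every like outside these blocks has $\sqrt{d_id'_j}>\|T\|_2/\eps$.
The vectors $(\sqrt{d_i})_i$ and $(\sqrt{d'_j})_j$ both have squared norm $|T|$, so $\sum_{i,j}T_{ij}\sqrt{d_id'_j}\le\|T\|_2|T|$.
Hence there are at most $\eps|T|$ such likes, and $\|T-L\|_F^2\le\|T-D\|_F^2+\eps|T|$.
\end{proof}

\begin{mr}\label{thm:quantum}
Let $\kappa\ge1$, $\sigma\ge\|T\|_2/\kappa$, and $\eta\le1/2$.
Suppose that with positive probability over the subsample, some $\hat A_{\sigma,\eta}$ satisfies $\|T-\hat A_{\sigma,\eta}\|_F\le\rho\|T\|_F$.
If $|T|\ge(m+n)\poly(\kappa/p\eps)$, then a classical algorithm given $\kappa,p,\eps$ achieves error at most $4\rho^2+\eps$ in time $\poly(\kappa/p\eps)\log(mn)$.
\end{mr}
\begin{proof}
The quantity $\opt_\Gamma(T)$ does not depend on $A$.
So Lemma~\ref{lem:trim}, applied to one good outcome, gives $\opt_\Gamma(T)\le\rho^2+\eps$.
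Apply Theorem~\ref{thm:main} and rescale $\eps$.
\end{proof}

Every block-encoding of $\hat A$ has normalization $\mu\ge\|\hat A\|_2$, and $\E\|\hat A\|_2\ge\|T\|_2$ by convexity.
The factor $\mu/\sigma$ in the quantum runtime is therefore at least $\|T\|_2/\sigma$ on average, whichever data structure supplies the encoding.
For constant $p$ and $\eps$, our runtime is polynomial in this factor.

Low rank is a special case.
Suppose $T$ is within $\rho\|T\|_F$ of rank $k$.
Truncating $T$ at $\sigma=\sqrt{\eps/k}\,\|T\|_F$ leaves squared error at most $(\rho^2+\eps)|T|$.
Lemma~\ref{lem:trim} with $p=1$ then gives $\opt_\Gamma(T)\le\rho^2+2\eps$ for $\Gamma=14\sqrt k/\eps^{3/2}$.

\subsection{Proof of Theorem 3}\label{sec:proof3}

Any fixed $T$ is easy for an algorithm that has $T$ built in.
To require that recommendations come from the data, we permute the labels of the users and of the products uniformly at random, and average the error over the permutations.
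The algorithm may know $T$ up to this relabeling, and its computation is unrestricted.

\begin{mr}\label{thm:converse}
For every $q\ge1$, $p\in(0,1)$, and $\eps>0$, there are $\Gamma$ and $d_0$ such that the following holds.
Let $T\in\{0,1\}^{n\times n}$ have exactly $d\ge d_0$ ones in each row and column.
If a classical algorithm making at most $q$ queries has error at most $\delta$ on a random relabeling of $T$, then
\[ \opt_\Gamma(T)\le\frac{2\delta}{1-p}+\eps. \]
\end{mr}

Theorems~\ref{thm:main} and~\ref{thm:converse} together answer our question.
Given a sequence of regular matrices $T^{(t)}$ with degrees tending to infinity, let
\[ \omega:=\lim_{\Gamma\to\infty}\limsup_{t\to\infty}\opt_\Gamma(T^{(t)}). \]
The infimum of the asymptotic errors of constant-query algorithms lies between $(1-p)\omega/2$ and $4\omega$.
In particular, it is zero if and only if $\omega=0$.

For the proof, we name vertices by their positions in $T$; the algorithm sees only their labels.
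We may assume that it asks for the degree of each vertex when it first meets that vertex, and that it reads $A_{ij}$ before outputting $j$ for user $i$.
It still makes $O(q)$ queries.

We replace the oracle by an \emph{ideal} one.
This oracle maintains a forest of \emph{nodes}, each with its own label and a hidden \emph{location}, which is a vertex of $T$.
\begin{itemize}
\item The input node has a uniformly random label and is located at $i$.
\item Naming an unused label creates a root, located at a uniform vertex on the appropriate side.
\item Sampling a neighbor of a node creates a child with a uniform unused label.
It is located at a uniform $T$-neighbor of its parent's location.
\item The degree of each node is an independent $\operatorname{Bin}(d,p)$ variable.
\item A parent and child have entry $1$.
The entry of any other pair is drawn when first read, and is $1$ with probability $p$ times the entry of $T$ at their locations.
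\end{itemize}

\begin{lemma}\label{lem:ideal}
For fixed $q$ and $p$, the joint distribution of locations and answers under the ideal oracle is within $o(1)$ of the true one in total variation distance as $d\to\infty$, uniformly in $T$, $i$, and the algorithm.
\end{lemma}

We prove the lemma in the appendix.

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
We build a matrix $K$ from the algorithm, show that it is close to $T$ and has bounded norm, and then truncate it.

{\bf Defining $K$.}
Under the ideal oracle, fix the algorithm's coins and the randomness used for labels and degrees.
These are independent of the locations.
The algorithm becomes a decision tree with $2^{O(q)}$ leaves, each specifying a forest and the results of some reads.
Consider a leaf that outputs a product whose entry with the input node was read as $0$.
The output node is then not a child of the input node.

The probability of reaching this leaf with the output located at $j$ is a sum over the locations of all other nodes.
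Each summand is a product of the following factors, where entries of $T$ are evaluated at the locations:
\begin{itemize}
\item $1/n$ for each root other than the input node;
\item $T/d$ for each parent--child pair;
\item $pT$ or $1-pT$ for each other pair that was read.
\end{itemize}
The input and output nodes contribute the factor $1-pT_{ij}$.
Delete it, multiply by $d$, sum over all such leaves, and average over the fixed randomness.
The result is a matrix $K\ge0$ satisfying
\begin{equation}\label{eq:K}
(1-pT_{ij})K_{ij}=d\cdot\Pr_{\text{ideal}}[\text{on input $i$, the output is at $j$ and its entry is }0].
\end{equation}

{\bf $K$ is close to $T$.}
Under the true oracle,
\[ d\cdot\Pr[\text{output }j,\ A_{ij}=0]-(1-p)T_{ij}=\E\big[(1-A_{ij})(d\,\CC O_i(j)-T_{ij})\big]. \]
The absolute values of the right side sum over $i,j$ to at most $2\delta|T|$.
Since $(1-p)T_{ij}=(1-pT_{ij})T_{ij}$, Lemma~\ref{lem:ideal} and (\ref{eq:K}) give
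\begin{equation}\label{eq:Kclose}
\|K-T\|_1\le\frac{2\delta+o(1)}{1-p}|T|,\qquad \|K\|_1\le\frac{|T|}{1-p}.
\end{equation}

{\bf $K$ has bounded norm.}
Expand the remaining factors $1-pT$, and fix the locations of the roots other than the input and output nodes.
The output node's own factor of $1/d$ or $1/n$ absorbs the multiplication by $d$.
Thus $K$ is an average of linear combinations, with $2^{O(q)}$ terms and coefficients in $[-1,1]$, of matrices
\[ F_{ij}=d^{-|U|}\sum_{\text{locations of }U}\ \prod_{e\in H}T_e. \]
Here $U$ is the set of non-root nodes other than the output node.
The graph $H$ contains all parent--child pairs, and it does not contain the input--output pair.
We claim that $\gamma_2(F)\le1$.

The matrix $F$ is an entrywise product.
It has one factor for each edge of $H$ disjoint from $U$, and one for each connected component $W$ of $H[U]$.
Every factor takes values in $[0,1]$.
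For a component, this holds because the parent of its oldest node has a fixed location, so at most $d^{|W|}$ placements of $W$ give a nonzero product.
A factor that depends on at most one of $i$ and $j$ therefore has $\gamma_2\le1$.

The remaining factors come from components $W$ adjacent to both the input and output nodes.
For a placement $\phi$ of $W$, let $u_i(\phi)$ be the product of $T_e$ over the edges that meet $W$ and avoid the output node.
Let $v_j(\phi)$ be the product over the edges that meet $W$ and avoid the input node.
Since $T$ is binary, the factor equals $d^{-|W|}\langle u_i,v_j\rangle$.
The set $W$ together with the input node is connected, so $\|u_i\|^2\le d^{|W|}$.
Likewise $\|v_j\|^2\le d^{|W|}$.
So these factors also have $\gamma_2\le1$, and the claim follows by submultiplicativity.
We conclude that $\gamma_2(K)\le\Gamma_0$ for some $\Gamma_0=2^{O(q)}$.

{\bf Truncating.}
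Let $K'_{ij}:=\min(K_{ij},1)$, so that $\|K'-T\|_F^2\le\|K-T\|_1$.
By the Weierstrass theorem, for any $\beta>0$ there is a polynomial $\psi$ within $\beta$ of $t\mapsto1/\max(1,t)$ on $[0,\Gamma_0]$.
Set $L_{ij}:=K_{ij}\psi(K_{ij})$.
By submultiplicativity, $\gamma_2(L)$ is bounded in terms of $\Gamma_0$ and $\beta$.
Also,
\[ \|L-K'\|_F^2\le\beta^2\|K\|_F^2\le\frac{\beta^2\Gamma_0}{1-p}|T|. \]
Taking $\beta$ small and $d_0$ large, the theorem follows from (\ref{eq:Kclose}) and the triangle inequality.
\end{proof}

\begin{thebibliography}{GSLW19}
\footnotesize

\bibitem[BHT25]{BHT25}
I.~Balla, L.~Hambardzumyan, and I.~Tomon.
Factorization norm and Zarankiewicz problems.
arXiv, 2025.

\bibitem[BT24]{BT24}
A.~Bakshi and E.~Tang.
An improved classical singular value transformation for quantum machine learning.
In \emph{Symposium on Discrete Algorithms}, 2024.

\bibitem[CGL+22]{CGL22}
N.-H.~Chia, A.~Gily\'en, T.~Li, H.-H.~Lin, E.~Tang, and C.~Wang.
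Sampling-based sublinear low-rank matrix arithmetic framework for dequantizing quantum machine learning.
\emph{Journal of the ACM}, 2022.

\bibitem[CHKO26]{CHKO26}
S.~Chakrabarti, D.~Herman, J.~L.~Kim, and G.~Ozgul.
The quartic gap between quantum and dequantized algorithms for linear algebra is tight.
arXiv:2610.42069, 2026.

\bibitem[FS11]{FS11}
J.~Fox and B.~Sudakov.
Dependent random choice.
\emph{Random Structures \& Algorithms}, 2011.

\bibitem[GL22]{GL22}
S.~Gharibian and F.~Le~Gall.
Dequantizing the quantum singular value transformation: hardness and applications to quantum chemistry and the quantum PCP conjecture.
In \emph{Symposium on Theory of Computing}, 2022.

\bibitem[GSLW19]{GSLW19}
A.~Gily\'en, Y.~Su, G.~H.~Low, and N.~Wiebe.
Quantum singular value transformation and beyond: exponential improvements for quantum matrix arithmetics.
In \emph{Symposium on Theory of Computing}, 2019.

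\bibitem[HND15]{HND15}
C.-J.~Hsieh, N.~Natarajan, and I.~Dhillon.
PU learning for matrix completion.
In \emph{International Conference on Machine Learning}, 2015.

\bibitem[KP17]{KP17}
I.~Kerenidis and A.~Prakash.
Quantum recommendation systems.
In \emph{Innovations in Theoretical Computer Science}, 2017.

\bibitem[KP20]{KP20}
I.~Kerenidis and A.~Prakash.
Quantum gradient descent for linear systems and least squares.
\emph{Physical Review A}, 2020. arXiv:1704.04992.

\bibitem[LKLS13]{LKLS13}
J.~Lee, S.~Kim, G.~Lebanon, and Y.~Singer.
Local low-rank matrix approximation.
In \emph{International Conference on Machine Learning}, 2013.

\bibitem[LS\v S08]{LSS08}
T.~Lee, A.~Shraibman, and R.~\v Spalek.
A direct product theorem for discrepancy.
In \emph{Conference on Computational Complexity}, 2008.

\bibitem[MS24]{MS24}
A.~Montanaro and C.~Shao.
Quantum and classical query complexities of functions of matrices.
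In \emph{Symposium on Theory of Computing}, 2024.

\bibitem[SS05]{SS05}
N.~Srebro and A.~Shraibman.
Rank, trace-norm and max-norm.
In \emph{Conference on Learning Theory}, 2005.

\bibitem[Tan19]{Tan19}
E.~Tang.
A quantum-inspired classical algorithm for recommendation systems.
In \emph{Symposium on Theory of Computing}, 2019. arXiv:1807.04271.

\bibitem[Ver18]{Ver18}
R.~Vershynin.
\emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\end{thebibliography}

\appendix
\section{Deferred Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:rows}]
We may assume $q\le k/8$.
Fix $A$ before relabeling, choose the input user $i$ uniformly, and give the algorithm the labels of $N(i)$ for free.
Call a vertex \emph{useful} if it lies in the block of $i$ but outside $\{i\}\cup N(i)$.

Until a useful vertex has been met, sampling from the row of an already known user cannot produce one.
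So the first useful vertex must come from naming a new label or from sampling a user.
Counting its output, the algorithm names at most $2q+1$ new labels.
At least $kd/2$ vertices on each side remain unseen, so each new label is useful with probability at most $2/k$.
A sampled user lies in the block of $i$ with probability equal to that block's share of $|A|$, which averages to $1/k$ over $i$.

Hence the output is useful with probability $O(q/k)$.
The useful products have expected mass $1-p$ under $\CC D_{T_i}$, which gives the bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ideal}]
We couple the oracles one step at a time, treating the creation of a node and the query for its degree as one step.
There are $O(q)$ steps, so it suffices to lose $o(1)$ in each.
Suppose the histories agree so far, the locations form a set $V$ of $O(q)$ distinct vertices, and all reported degrees are within $d^{2/3}$ of $pd$.
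Under the ideal oracle, the last two conditions fail with probability $o(1)$.

In the true process, sampling a neighbor of $v$ returns $u$ with probability $A_{vu}/\deg(v)$, and $\deg(v)$ is part of the history.
So given the history, $A$ has its original distribution conditioned on the known entries inside $V$ and on the degrees of the vertices of $V$.
Each $v\in V$ has $d-O(q)$ edges of $T$ leaving $V$, and these edge sets are disjoint.

{\bf Reading an entry.}
The conditional probability of an assignment to the unknown entries inside $V$ is proportional to its original probability times one binomial probability for each $v\in V$.
This is the probability that the edges leaving $V$ supply the rest of the degree of $v$.
The required count is $pd+O(d^{2/3})$, and changing the assignment shifts it by $O(q)$.
Such a shift changes a binomial probability by a factor of $1+o(1)$.
So an unknown entry has its original distribution, up to $o(1)$.

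{\bf Meeting a vertex.}
Given the entries inside $V$, the retained edges from $v$ that leave $V$ form a uniformly random subset of the required size.
So a sampled neighbor of $v$ lies outside $V$ with probability $1-O(q/pd)$, and it is then uniform among the $T$-neighbors of $v$ outside $V$.
Its label is uniform among the unused labels.
A newly named label is uniform among the vertices on its side outside $V$, and there are $n-O(q)$ of these, with $n\ge d$.
Both distributions are within $o(1)$ of the ideal ones.

{\bf The new degree.}
The new vertex has $d-O(q)$ edges of $T$ that avoid $V$, and these are independent of the history and of its other edges.
Its degree is thus a $\operatorname{Bin}(d-O(q),p)$ variable plus an independent shift of size $O(q)$.
This is within $o(1)$ of $\operatorname{Bin}(d,p)$.
\end{proof}

\end{document}
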